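# The critical inflation of multivariate generalized cross validation in adaptive smoothing splines

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the cubic adaptive smoothing spline with a separate smoothing parameter on every gap of an equispaced design, under Gaussian noise of unknown variance. All $n-1$ parameters are chosen by multivariate generalized cross validation, with the trace multiplied by a factor $\gamma\in[1,n/4]$. We bound the risk by a multiple of a free-knot piecewise linear oracle risk plus an overfitting term. This term decays exponentially in $\gamma$ at the exact rate $1/c_*$, where $c_*=6-4\sqrt2$. For a continuous regression function and $\gamma=o(n)$, the estimator is therefore consistent if and only if $\gamma\to\infty$; in particular, the unmodified criterion is inconsistent. For $\gamma=\kappa\log n$, the estimator achieves ideal spatial adaptation up to a logarithmic factor when $\kappa>c_*$, and misses it by a power of $n$ when $\kappa<c_*$.

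**MSC 2020 subject classifications:** Primary 62G08; secondary 62G20.

**Keywords and phrases:** Adaptive smoothing splines, generalized cross validation, minimal penalty, oracle inequality.

## 1. Introduction

Suppose that a function $f$ on $[0,1]$ is to be recovered from

$$y_i=f(x_i)+\epsilon_i,\qquad x_i=i/n,\quad i=1,\dots,n, \tag{1}$$

where the $\epsilon_i$ are independent $N(0,\sigma^2)$ and $\sigma>0$ is unknown. This model is assumed throughout. An ordinary smoothing spline smooths equally everywhere, so it cannot follow a function that has both sharp features and flat stretches. The cubic adaptive smoothing spline addresses this by solving

$$\min_g\ \sum_{i=1}^n\{y_i-g(x_i)\}^2+\int_{x_1}^{x_n}\lambda(x)\,g''(x)^2\,dx \tag{2}$$

with a penalty function $\lambda(x)>0$.

The difficulty lies in choosing $\lambda(x)$. Abramovich and Steinberg (1996) and Storlie, Bondell and Reich (2010) tie it to an estimate of $f''$. Ruppert and Carroll (2000) and Pintore, Speckman and Holmes (2006) apply generalized cross validation (GCV) to a low-dimensional family of penalties. Liu and Guo (2010) use a likelihood, and Wang, Du and Shen (2013) minimize an asymptotic risk for smooth $f$. Davies and Meise (2008) reweight the observations until the residuals pass a multiscale test.

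Kim and Huo (2014) asked whether the multivariate version of GCV (mGCV) can choose among *all* step functions, with no restriction on the number, locations or heights of the steps. They stated consistency and asymptotic optimality under an eigenvalue condition, which they verified when $\max\lambda/\min\lambda$ is bounded. A bounded ratio, however, lets the local bandwidth vary only by a constant factor.

We answer the unrestricted question. Multiply the trace in mGCV by $\gamma\ge1$, and put

$$c_*=6-4\sqrt2=0.3431\ldots$$

The search over all penalty functions then adds an error of about $\sigma^2e^{-\gamma/c_*}$ to a piecewise linear oracle risk. We prove this as an upper bound and as a lower bound, each with an arbitrarily small relative loss in the exponent. There are three consequences.

- If $\gamma$ is bounded, the estimator is inconsistent for every continuous $f$. This includes the criterion of Kim and Huo (2014).
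- If $\gamma\to\infty$ and $\gamma=o(n)$, it is consistent for every continuous $f$.
- If $\gamma=\kappa\log n$ with $\kappa>c_*$, it satisfies an oracle inequality of the kind introduced by Donoho and Johnstone (1994). The constant $c_*$ cannot be lowered.

The closest general results concern much smaller families. Li (1985, 1986) and Kneip (1994) treat one ordered family of smoothers, Bellec and Yang (2020) treat finitely many such families, and Arlot and Bach (2009) treat finite families and ridge paths. The idea of a minimal penalty comes from Birgé and Massart (2007), who study projections. Oracle bounds like ours are known for penalized least squares over projections, also with unknown variance (Baraud, Giraud and Huet, 2009). Here the family is a continuum of noncommuting smoothers with almost as many parameters as observations. To our knowledge, neither a risk bound for unrestricted mGCV nor a critical inflation has been established before.

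Section 2 reviews the estimator and the criterion. Section 3 states the results, and Section 4 concludes. The proofs are in the appendices.

## 2. A review of adaptive smoothing splines and mGCV

### 2.1. Adaptive smoothing splines

Let $\boldsymbol\lambda=(\lambda_1,\dots,\lambda_{n-1})\in(0,\infty)^{n-1}$, and set $\lambda(x)=\lambda_i$ on $[x_i,x_{i+1})$. We write $y,f,\epsilon$ for the vectors in (1), $\|\cdot\|$ for the Euclidean norm and $\mathbf I$ for the identity. The exact solution of (2) has fitted values $S(\boldsymbol\lambda)y$, where $S(\boldsymbol\lambda)$ is symmetric with eigenvalues in $(0,1]$. Its loss is

$$L_n(\boldsymbol\lambda)=n^{-1}\|S(\boldsymbol\lambda)y-f\|^2 .$$

Letting $\lambda_i\to0$ disconnects the data on the two sides of the $i$th gap. Letting $\lambda_i\to\infty$ forces the fit to be linear on that gap. Every piecewise linear least squares projection is thus a limit of matrices $S(\boldsymbol\lambda)$.

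### 2.2. The mGCV criterion and its inflation

For $1\le\gamma\le n/4$, define

$$V_\gamma(\boldsymbol\lambda)=\frac{n^{-1}\|y-S(\boldsymbol\lambda)y\|^2}{\{1-\gamma\,n^{-1}\operatorname{tr}S(\boldsymbol\lambda)\}^2},$$

with $V_\gamma=\infty$ when $\gamma\operatorname{tr}S(\boldsymbol\lambda)\ge n$. The case $\gamma=1$ is the criterion of Craven and Wahba (1979), as used by Kim and Huo (2014). Inflating the degrees of freedom by a constant is a familiar remedy for undersmoothing (Friedman, 1991; Luo and Wahba, 1997; Cummins, Filloon and Nychka, 2001; Kim and Gu, 2004).

An *mGCV choice* is any measurable $\hat{\boldsymbol\lambda}$ such that

$$V_\gamma(\hat{\boldsymbol\lambda})\le\inf_{\boldsymbol\lambda\in(0,\infty)^{n-1}}V_\gamma(\boldsymbol\lambda)+\sigma^2/n .$$

The tolerance is allowed because the infimum need not be attained. The criterion itself does not involve $\sigma$.

## 3. The unrestricted mGCV choice

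The two main bounds are given in Section 3.1. Sections 3.2 and 3.3 apply them to consistency and spatial adaptivity, and Section 3.4 explains the constant $c_*$.

### 3.1. Upper and lower bounds

A *block* is a set of consecutive integers. Let $\mathcal P_k$ consist of the vectors in $\mathbb R^n$ that are linear on each block of some partition into at most $k$ blocks. Jumps between blocks are allowed. Our benchmark is

$$R_n(f,\gamma)=\min_{1\le k\le n/(4\gamma)}\ \min_{p\in\mathcal P_k}\ \frac{\|f-p\|^2+\gamma\sigma^2k}{n}. \tag{3}$$

This is the ideal risk of piecewise linear fitting, with each piece charged $\gamma\sigma^2/n$.

**Theorem 1 (Upper bound).** *For each $\delta\in(0,1)$ there is $C_\delta$ such that, for all $n$, $f$, $\sigma$ and $1\le\gamma\le n/4$, every mGCV choice satisfies*

$$\mathbb E L_n(\hat{\boldsymbol\lambda})\le C_\delta\left\{R_n(f,\gamma)+\sigma^2e^{-(1-\delta)\gamma/c_*}\right\}.$$

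Appendix E gives the proof. The only property of $\hat{\boldsymbol\lambda}$ that it uses is

$$V_\gamma(\hat{\boldsymbol\lambda})\le\min_{k\le n/(4\gamma)}\ \min_{p\in\mathcal P_k}\frac{n^{-1}\|y-p\|^2}{(1-2\gamma k/n)^2}+\frac{\sigma^2}{n}, \tag{4}$$

which follows from Section 2.1. The minimum in (4) can be found by dynamic programming. The theorem therefore also covers any descent algorithm started from a penalty that satisfies (4), whether or not it reaches a global minimum.

**Theorem 2 (Lower bound).** *For each $\delta\in(0,1)$ there are $a_\delta>0$ and $C_\delta$ such that, for all $n$, $f$, $\sigma$ and $1\le\gamma\le n/4$, every mGCV choice satisfies*

$$P\left\{L_n(\hat{\boldsymbol\lambda})<a_\delta\,\sigma^2e^{-(1+\delta)\gamma/c_*}\right\}\le C_\delta\,\frac{R_n(f,\gamma)}{\sigma^2e^{-(1+\delta)\gamma/c_*}} .$$

Appendix F gives the proof. The overfitting term is thus present for every $f$ at which it dominates the benchmark.

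### 3.2. Consistency of mGCV

If $f$ is continuous and $\gamma_n=o(n)$, then $R_n(f,\gamma_n)\to0$. Applying the two theorems along subsequences gives the following.

**Corollary 3 (Consistency).** *Fix $\sigma$ and a continuous $f$, and let $1\le\gamma_n=o(n)$. Then $L_n(\hat{\boldsymbol\lambda})\to0$ in probability if and only if $\gamma_n\to\infty$. For $\gamma_n=1$ we have $P\{L_n(\hat{\boldsymbol\lambda})\ge a\sigma^2\}\to1$, where $a>0$ is an absolute constant.*

For continuous $f$, piecewise linear projections show that $\inf_{\boldsymbol\lambda}L_n(\boldsymbol\lambda)\to0$ in probability. The conclusions of Theorems 6 and 10 of Kim and Huo (2014) therefore fail for the unrestricted minimizer.

Their Theorem 4, which has no eigenvalue hypothesis, is false for the exact spline. It asserts that $\sigma^2-\sigma^4/V_1(\boldsymbol\lambda)$ estimates a nonnegative loss uniformly in $\boldsymbol\lambda$. By (21) below, however, $\inf V_1\le(1-a')\sigma^2$ with probability tending to one, for some $a'>0$. The gap in their argument is that probability bounds for a fixed direction of $\boldsymbol\lambda$ are applied to the supremum over all directions.

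### 3.3. Spatial adaptivity of mGCV

Since $R_n\ge\sigma^2/n$, taking $\delta$ small in Theorems 1 and 2 gives the next result.

**Corollary 4 (Critical inflation).** *Let $\gamma=\kappa\log n$ with $\kappa>0$ fixed, and let $n$ be such that $1\le\gamma\le n/4$.*

*(a) If $\kappa>c_*$, then $\mathbb EL_n(\hat{\boldsymbol\lambda})\le C_\kappa R_n(f,\gamma)$ for all $f$ and $\sigma$.*

*(b) Fix $\sigma$ and $f$, and suppose that $R_n(f,\gamma)=O\{(\log n/n)^\beta\}$ with $0<\beta\le1$. If $\kappa>\beta c_*$, then $\mathbb EL_n(\hat{\boldsymbol\lambda})=O\{(\log n/n)^\beta\}$. If $\kappa<\beta c_*$, then $L_n(\hat{\boldsymbol\lambda})=n^{-\kappa/c_*+o_P(1)}$.*

A piecewise linear $f$ has $\beta=1$, so (a) fails by a power of $n$ whenever $\kappa<c_*$. The logarithm in (a) is unavoidable in general, since the minimax risk over $\mathcal P_k$ has order $\sigma^2k\log(en/k)/n$ for $k\ge3$ (Shen, Han and Han, 2020).

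If $f$ has bounded variation, $O(k)$ pieces approximate it uniformly within $O(k^{-1})$, so $\beta=2/3$. If $f'$ has bounded variation, the error is $O(k^{-2})$, so $\beta=4/5$. These are the minimax exponents for the two classes, whereas linear estimators achieve only $1/2$ and $3/4$ (Mammen and van de Geer, 1997; Donoho and Johnstone, 1998).

The next theorem compares the benchmark with the spline family itself. Its second part determines, for continuous $f$, when condition (A.1) of Kim and Huo (2014) holds, a question they left open.

**Theorem 5.** *(a) If $S=S(\boldsymbol\lambda)$ has $\operatorname{tr}S\le n/(16\gamma)$, then*

$$nR_n(f,\gamma)\le 2f^T(\mathbf I-S)f+4\gamma\sigma^2\operatorname{tr}S .$$

*(b) Fix $\sigma$ and a continuous $f$. Then $\inf_{\boldsymbol\lambda}n\,\mathbb EL_n(\boldsymbol\lambda)\to\infty$ if and only if $f$ is not piecewise linear with finitely many pieces.*

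Appendix G gives the proof.

### 3.4. The origin of the constant

Put $\phi(s)=2s-s^2$ and $s_*=2\sqrt2-2$. Then

$$c_*(2+s)-\phi(s)=(s-s_*)^2\ge0. \tag{5}$$

Fitting a fraction $s$ of an isolated error $\epsilon_i$ lowers the residual sum of squares by $\phi(s)\epsilon_i^2$. It also disconnects the data on the two sides of $x_i$, so it costs $2+s$ degrees of freedom. By (5), the best ratio of gain to cost is $c_*\epsilon_i^2$. The criterion charges about $2\gamma\sigma^2$ per degree of freedom, so it fits the errors with $\epsilon_i^2>2\gamma\sigma^2/c_*$. These make up roughly a fraction $e^{-\gamma/c_*}$ of the sample.

The main work is to prove that no penalty function exploits the noise more efficiently, whatever the signal.

**Theorem 6.** *Let $\sigma=1$. For each $\eta\in(0,1)$ there are $C_\eta$ and $m_\eta$ with the following property. Given $f$, $p\in\mathcal P_k$ and an integer $m\ge m_\eta$, there is a random variable $\Omega\ge0$ with*

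$$\mathbb E\Omega\le\|f-p\|^2+2(k+n/m)\log m,\qquad \operatorname{Var}\Omega\le11n/m,$$

*such that, simultaneously for all $\boldsymbol\lambda$, the quantities $d=\operatorname{tr}S(\boldsymbol\lambda)$ and $\Delta=\|y-p\|^2-\|y-S(\boldsymbol\lambda)y\|^2$ satisfy*

$$\Delta\le(2c_*+\eta)\,d\log m-C_\eta^{-1}nL_n(\boldsymbol\lambda)+C_\eta\Omega, \tag{6}$$

$$\Delta\le\eta\,d\log m+C_\eta\,nL_n(\boldsymbol\lambda)+C_\eta\Omega. \tag{7}$$

Appendix D gives the proof. We cut the design into blocks that each carry a bounded number of degrees of freedom. The error caused by cutting consists of convex and concave pieces whose sizes decay geometrically, for every $\boldsymbol\lambda$ (Appendix B). Within a block, (5) is applied at each spatial scale (Appendix C).

## 4. Conclusion

For cubic splines with equispaced design and Gaussian noise, mGCV can choose an entire penalty function, provided that its trace is inflated. Consistency requires the inflation to diverge, and the threshold for ideal spatial adaptation is $(6-4\sqrt2)\log n$.

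The constant in Theorem 1 is not one and has not been optimized. We do not decide whether Corollary 4(a) holds at $\kappa=c_*$. Other spline orders, designs and error distributions are also left open.

## Appendix A: Notation and preliminary lemmas

We rescale so that $x_i=i$ and $\sigma=1$. The letter $C$ denotes an absolute constant that may change from line to line; other dependence is shown by subscripts.

For a block $B$, let $\bar B$ be its convex hull, $\|v\|_B$ the Euclidean norm of $v$ restricted to $B$, and $P_B$ the projection onto linear vectors on $B$. Gap $i$ is the interval $(i,i+1)$. Define

$$\mathcal E_B(g)=\int_{\bar B}\lambda\,(g'')^2,\qquad v^TK_Bv=\min\{\mathcal E_B(g):g=v\text{ on }B\},\qquad S_B=(\mathbf I+K_B)^{-1}.$$

For $B=\{1,\dots,n\}$ this gives $S_B=S(\boldsymbol\lambda)$.

Integration by parts gives the usual description of the minimizing interpolant $g$ of $v$. The function $u=\lambda g''$ is continuous and linear on each gap, and $u'$ jumps by $(K_Bv)_i$ at each interior point $i$. We identify $S_Bv$ with its minimizing interpolant. Then

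$$v^T(\mathbf I-S_B)v=\min_g\{\|v-g\|_B^2+\mathcal E_B(g)\},\qquad \|S_Bv\|^2+\mathcal E_B(S_Bv)=v^TS_Bv\le\|v\|^2. \tag{8}$$

The noise is measured by

$$Z_B=\sup\{|\langle\epsilon,v\rangle|:\ \|v\|\le1,\ v\text{ is convex on a sub-block of }B\text{ and zero elsewhere}\}.$$

This does not depend on $\boldsymbol\lambda$. It also controls concave vectors, linear vectors and single coordinates, and $Z_B\le\|\epsilon\|_B$.

**Lemma 7.** *If a block $A$ is partitioned into $N$ blocks $B$ and $S'=\bigoplus S_B$, then $S_A\preceq S'$ and $\operatorname{tr}S'\le\operatorname{tr}S_A+2(N-1)$.*

*Proof.* By induction it suffices to take $N=2$. Let $K'=\bigoplus K_B$. Clearly $K'\preceq K_A$, so $0\preceq S'-S_A\preceq\mathbf I$. The forms $K'$ and $K_A$ agree on $v$ if the two interpolants have the same tangent line at their facing ends, where a single point is interpolated by a constant. This imposes two linear conditions on $v$. Hence $K_A-K'$, and with it $S'-S_A$, has rank at most two. □

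In particular, adding one point to a block raises the trace by at most one.

The next lemma is a partition argument in the style of Birman and Solomjak (1967). Let $N_B(t)$ be the number of eigenvalues of $S_B$ that exceed $t$.

**Lemma 8.** *For $0<t\le1/2$, the block $B$ can be partitioned into at most $2N_B(t)$ blocks $I$ such that $\|g-P_Ig\|_I^2\le2t\,\mathcal E_I(g)$ for all $g$.*

*Proof.* Working from left to right, take each block as long as the inequality allows. Suppose this produces $J$ blocks. Each block but the last violates the inequality when extended by one point. Taking alternate ones gives $\lfloor J/2\rfloor$ disjoint blocks, each with a violating function. Extend these functions linearly outside their blocks.

Together with the constants, they span a space of vectors of dimension $\lfloor J/2\rfloor+1$. Every nonzero $g$ in this space satisfies $\|g\|^2>2t\,g^TK_Bg$. Thus $S_B$ has more than $J/2$ eigenvalues above $2t/(1+2t)\ge t$. □

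**Lemma 9.** *Let $\operatorname{tr}S_B\le M$ and $\tau>0$.*

*(a) There is a partition of $B$ into at most $4\tau e^{M/\tau}$ blocks $I$ such that $P=\bigoplus P_I$ satisfies*

$$|\langle\epsilon,v-Pv\rangle|\le Z_B(8\tau\,v^TK_Bv)^{1/2}\quad\text{for all }v\in\mathbb R^B.$$

*(b) The eigenvalues below $e^{-M/\tau}/4$ contribute at most $15\tau Z_B^2$ to $\epsilon^TS_B\epsilon$.*

*Proof.* (a) Since $\int_0^1N_B(t)\,dt\le M$, some $t\in[e^{-M/\tau}/2,\,1/2]$ has $tN_B(t)\le\tau$. Lemma 8 gives a partition into $J\le2\tau/t$ blocks.

Let $g$ be the minimizing interpolant of $v$. On each $\bar I$ write $g=g_1-g_2$, where $g_1''$ and $g_2''$ are the positive and negative parts of $g''$. Both $g_j-P_Ig_j$ are convex, and $\mathcal E_I(g_1)+\mathcal E_I(g_2)=\mathcal E_I(g)$. So $I$ contributes at most $Z_B\{4t\,\mathcal E_I(g)\}^{1/2}$. Now sum over $I$ using the Cauchy–Schwarz inequality.

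(b) Let $X$ be the contribution in question, and let $v$ be the corresponding spectral component of $S_B\epsilon$. Then $X=\langle\epsilon,v\rangle$, $\|v\|^2\le Xe^{-M/\tau}/4$ and $v^TK_Bv\le X$. Since $\|P\epsilon\|^2\le JZ_B^2$, part (a) gives $X\le(1+\sqrt8)Z_B\sqrt{\tau X}$. □

## Appendix B: Homogeneous splines

Call $b\in W_2^2(\bar B)$ *homogeneous* on $B$ if $u=\lambda b''$ is continuous and linear on each gap, and

$$u_{i+1}-2u_i+u_{i-1}=-b_i\quad\text{at all interior points }i\text{ of }B. \tag{9}$$

Here $b_i=b(i)$ and $u_i=u(i)$. On a single point, every value counts as homogeneous. If $B\subset A$, then $S_Bv-S_Av$ is homogeneous on $B$ for every $v$.

The next two proofs adapt the Caccioppoli and hole-filling arguments of elliptic theory to this equation. The function $F=ub'-u'b$ is nondecreasing: it has derivative $u^2/\lambda$ on the gaps and jumps by $b_i^2$ at each interior point $i$. Put

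$$\Phi_i=F((i+1)-),\qquad H_i=u_ib_{i+1}-u_{i+1}b_i .$$

Direct integration over gap $i$ gives

$$\Phi_i-H_i=\frac{u_{i+1}(u_i+2u_{i+1})}{6\lambda_i},\qquad|\Phi_i-H_i|\le2\int_i^{i+1}\lambda\,(b'')^2. \tag{10}$$

We shall use the following averaging bound. Let $G'\subset G$ be sub-blocks of $B$ with $|G'|\ge\max(3,|G|/3)$, and suppose that $u$ has two zeros in $\bar G$. Then there are $j<j'$ in $G'$ such that

$$\Big|\frac1{j'-j}\sum_{j\le i<j'}H_i\Big|\le C\|b\|_G\|b\|_{G'} . \tag{11}$$

To see this, note that $u'$ takes both a nonnegative and a nonpositive value on $\bar G$. By (9),

$$|u'|\le|G|^{1/2}\|b\|_G,\qquad|u|\le|G|^{3/2}\|b\|_G\quad\text{on }\bar G. \tag{12}$$

Choose $j$ in the first third of $G'$ and $j'$ in the last third, with $|b_j|,|b_{j'}|\le C|G|^{-1/2}\|b\|_{G'}$. Summing the identity

$$H_i=(u_{i+1}b_{i+1}-u_ib_i)-(b_i+b_{i+1})(u_{i+1}-u_i)$$

and using (12) proves (11).

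**Lemma 10.** *For every $\boldsymbol\lambda$, every $b$ homogeneous on $B$, and $0<\zeta\le1$,*

$$|\langle\epsilon,b\rangle|\le CZ_B\|b\|_B,\qquad|\langle S_B\epsilon,b\rangle|\le\big(C\zeta^{-1}Z_B+\zeta\|S_B\epsilon\|\big)\|b\|_B .$$

*Proof.* We begin with the first inequality, which is trivial if $|B|\le2$. Removing one gap splits $B$ into a block on which $F\le0$ and a block on which $F\ge0$. Reflection changes the sign of $F$. We may therefore assume that $B=\{1,\dots,\ell\}$ and $F\le0$. Then

$$\sum_{i<j<\ell}b_j^2\le|\Phi_i| . \tag{13}$$

Call gap $i$ *regular* if $u_{i+1}(u_i+2u_{i+1})\ge0$. On a regular gap, (10) gives $H_i\le\Phi_i\le0$. On any other gap, $u$ changes sign and $|u_{i+1}|<|u_i|/2$.

We claim that each $a\in B$ starts a block $G=\{a,\dots,a'\}$ with

$$\Big|\sum_{i\in G}\epsilon_ib_i\Big|\le CZ_B\|b\|_G,\qquad\sum_{a'<j<\ell}b_j^2\le C\|b\|_G^2 . \tag{14}$$

Wherever $u$ does not change sign, $b$ is convex or concave. So if $u$ changes sign at most once on $[a,\ell]$, we take $a'=\ell$. Otherwise there are zeros $z_1<z_2$ of $u$ such that $u$ does not change sign on $[a,z_1]$ or on $[z_1,z_2]$. Put $i_0=\lceil z_2\rceil$.

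*Case 1: $z_2-z_1\ge5$.* Take $a'=i_0$. On $G$, the vector $b$ has at most three convex or concave pieces, which gives the first bound in (14). Apply (11) to the blocks $\{\lceil z_1\rceil,\dots,\lfloor z_2\rfloor\}\subset\{\lfloor z_1\rfloor,\dots,i_0\}$. All gaps of the smaller block are regular, so one of them has $|\Phi_i|\le C\|b\|_G^2$. Now (13) gives the second bound.

*Case 2: $z_2-z_1<5$.* Let $i_1\ge i_0$ be the first regular gap and take $a'=i_1+1$. If there is none, take $i_1=a'=\ell$. By (12) on $\{\lfloor z_1\rfloor,\dots,i_0\}$, both $|u_{i_0-1}|$ and $|u_{i_0}|$ are at most $C\|b\|_G$. From $i_0$ to $i_1$, the value $|u_i|$ at least halves at each step. Hence $\sum_{i_0<i<i_1}|b_i|\le C\|b\|_G$ by (9). The rest of $G$ consists of two convex or concave pieces and at most three points, so the first bound holds.

The second bound is trivial if $i_1=\ell$. If $i_1<\ell$, then (9) also gives $|u_{i_1+1}|\le C\|b\|_G$. So $|\Phi_{i_1}|\le|H_{i_1}|\le C\|b\|_G^2$, and (13) applies. This proves the claim.

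Apply the claim repeatedly to partition $B$ into $G_1,G_2,\dots$. Let $T_j$ be the sum of $b_i^2$ over $\min G_j\le i<\ell$. By (14), $T_{j+1}\le C(T_j-T_{j+1})$, so $T_j$ decays geometrically. Therefore $\sum_j\|b\|_{G_j}\le C\|b\|_B$, and the first inequality follows.

For the second, let $z$ be the minimizing interpolant of $\{(1+\zeta)\mathbf I+K_B\}^{-1}b$. The derivative of $\lambda z''$ jumps by $b_i-(1+\zeta)z_i$ at each interior point. Hence $b-\zeta z$ is homogeneous for the penalty $\lambda/(1+\zeta)$. Both $z$ and $b-\zeta z$ have norm at most $\|b\|_B$. Two applications of the first inequality give $|\langle\epsilon,z\rangle|\le C\zeta^{-1}Z_B\|b\|_B$. Finally, $S_Bb=z+\zeta S_Bz$. □

For integers $x$ and $r\ge1$, write $W(x,r)=\{x-r,\dots,x+r\}$.

**Lemma 11.** *Let $q\ge8$ be an integer and $W(x,qr)\subset B$. If $\|v\|\le1$ and $v$ vanishes on $W(x,qr)$, then $\|S_Bv\|_{W(x,r)}\le C(\log q)^{-1/4}$.*

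*Proof.* Take $x=0$ and $b=S_Bv$, which is homogeneous on $W(0,qr)$. Put $\zeta^2=1/\lfloor\log_8q\rfloor$. By (8), there is $\rho=8^jr$ with $8\rho\le qr$ such that the set $\{\rho<|t|\le8\rho\}$ contributes at most $\zeta^2$ to $\|b\|^2+\mathcal E_B(b)$.

Suppose first that $u$ has two zeros in $[-8\rho,8\rho]$. By (10) and (11), each half of this set carries an average of the $\Phi_i$ of absolute value at most $C\zeta$. The right average exceeds the left one by at least $\|b\|_{W(0,r)}^2$, which proves the bound.

Now suppose that $u$ has at most one zero there. In each of $[-4\rho,-3\rho)$, $[-2\rho,-\rho)$, $(\rho,2\rho]$ and $(3\rho,4\rho]$, choose an integer at which $|b|\le\zeta\rho^{-1/2}$. Suppose that $b_i>7\zeta\rho^{-1/2}$ for some $|i|\le r$. The four successive chord slopes through these five points then rise, fall and rise. So $b''$ changes sign twice, a contradiction. The same argument applies to $-b$. Thus $\|b\|_{W(0,r)}\le C\zeta$. □

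## Appendix C: The sharp bound on one block

For $W(x,r)\subset B$, let $\theta(x,r)$ be the largest eigenvalue of the principal submatrix of $S_B$ indexed by $W(x,r)$. In Lemmas 12 and 13, $Q$ is an integer, and how large it must be depends only on the constants listed.

**Lemma 12.** *Given $M,\alpha,\beta>0$, the following holds for large $Q$. Let $\operatorname{tr}S_B\le M$ and $W(x,Qr)\subset B$. If a unit eigenvector $\psi$ of $S_B$ with eigenvalue $s$ has $\|\psi\|_{W(x,r)}\ge\alpha$, then $\theta(x,Qr)\ge s-\beta$.*

*Proof.* Let $q$ be the largest integer with $q^q\le Q$. For some $0\le j<q$, the diagonal entries of $S_B$ on $W(x,q^{j+1}r)\setminus W(x,q^jr)$ sum to at most $M/q$. Since $S_B^2\preceq S_B$, the corresponding columns form a matrix of norm at most $(M/q)^{1/2}$.

Put $W=W(x,q^jr)$. By Lemma 11, the submatrix of $S_B$ with rows in $W$ and columns outside $W$ has norm at most $\omega=(M/q)^{1/2}+C(\log q)^{-1/4}$. Restricting $S_B\psi=s\psi$ to $W$ gives $s\le\theta(x,Qr)+\omega/\alpha$. Finally, $\omega\to0$ as $Q\to\infty$. □

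**Lemma 13.** *Given $M$ and $\alpha\in(0,1)$, the following holds for large $Q$. Let $\operatorname{tr}S_B\le M$. Suppose that the points of $X\subset B$ are more than $Qr$ from each other and from both ends of $B$, and that $\theta(x,r)\ge\alpha$ for $x\in X$. Then $|X|\le M/\alpha$ and*

$$\sum_{x\in X}\{2+\theta(x,r)\}\le\operatorname{tr}S_B+1 .$$

*Proof.* For $x\in X$, let $\xi_x$ be a unit vector supported on $W(x,r)$ with $\xi_x^TS_B\xi_x=\theta(x,r)$. These vectors are orthonormal, so $|X|\le M/\alpha$.

*Step 1: the penalty is weak near $x$.* The function $g=S_B\xi_x$ satisfies $\|g\|^2+\mathcal E_B(g)\le1$. Also $|g|\ge\alpha(3r)^{-1/2}$ at some point of $W(x,r)$, which we take as the origin. Put $\rho=\lceil300/\alpha^2\rceil r$.

Choose integers $t_1\in(\rho,2\rho]$ and $t_2\in(3\rho,4\rho]$ at which $|g|\le\rho^{-1/2}$. At the origin, the line through these two points of the graph has absolute value at most $5\rho^{-1/2}\le|g(0)|/2$. By Taylor's formula, it differs there from $g(0)$ by at most $\int_0^{4\rho}t|g''(t)|\,dt$. The Cauchy–Schwarz inequality, together with the same argument on the left, gives

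$$w_\pm:=\int_{0<\pm t<4\rho}\frac{t^2}{\lambda(t)}\,dt\ge\frac1{C_\alpha r}.$$

*Step 2: a line can be cut off cheaply near $x$.* Let $h_+$ vanish for $t\ge4\rho$, with $h_+''=t/(\lambda w_+)$ on $(0,4\rho)$ and $h_+''=0$ elsewhere. Then $0\le h_+\le1$ for $t\ge0$, and $\mathcal E_B(h_+)=1/w_+$. For $t\le0$ we have $h_+=1-t/a_+$ with some $a_+\in(0,4\rho)$. Define $h_-$ symmetrically, so that $h_-=1+t/a_-$ for $t\ge0$.

Let $v$ be a linear function with $|v|\le\mu$ on $[-4\rho,4\rho]$. Write

$$v=\beta_+(1-t/a_+)+\beta_-(1+t/a_-).$$

Evaluating at $-a_-$ and $a_+$ shows that $|\beta_\pm|\le\mu$. Consider the function equal to $v-\beta_-h_-$ for $t\le0$ and to $\beta_+h_+$ for $t\ge0$. It is continuously differentiable, equals $v$ for $t\le-4\rho$, and vanishes for $t\ge4\rho$. In between it is bounded by $2\mu$, and its penalty is at most $C_\alpha r\mu^2$. The mirror construction cuts $v$ off on the left.

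*Step 3: counting.* Let $G_x$ be the block between $W(x,r)$ and the next window on its right; for the last window, $G_x$ runs to the end of $B$. Then $|G_x|\ge Qr/2$. Let $v$ be a unit vector that is linear on $G_x$ and zero elsewhere. Its linear extension is at most $C(Qr)^{-1/2}$ within $5\rho$ of $G_x$. Cutting this extension off at the adjacent windows by Step 2 and using (8), we get $v^TS_Bv\ge1-C_\alpha/Q$.

Each $G_x$ carries two orthonormal vectors of this kind. Together with the $\xi_x$, they form an orthonormal family. Hence $\operatorname{tr}S_B\ge\sum_x\{\theta(x,r)+2-C_\alpha/Q\}$, which proves the lemma. □

The next lemma bounds the noise captured by a family of blocks in terms of the number of clusters that the family forms at each scale.

**Lemma 14.** *Fix an integer $J$, and put $R=8J$ and $Q=\lceil m^{1/R}\rceil$. Let $m$ be large in terms of $J$, and let $A$ be a block with $|A|\le m$. With probability at least $1-m^{-4}$, both of the following hold.*

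*(a) $Z_A\le8\sqrt{\log m}$.*

*(b) Let $\mathcal I$ be any family of at most $J$ disjoint sub-blocks of $A$, and let $X_1,\dots,X_R\subset A$ be any sets of size at most $J$. Suppose that, for each $j$, every $I\in\mathcal I$ with $|I|\le Q^j$ has its left endpoint within $Q^{j+2}$ of $X_j$. Then*

$$\sum_{I\in\mathcal I}\|P_I\epsilon\|^2\le2(\bar N+8)\log m,\qquad\bar N=R^{-1}\sum_j|X_j| .$$

*Proof.* (a) The projection of a standard normal vector onto the monotone cone in $\mathbb R^\ell$ has expected squared norm $\sum_{j\le\ell}1/j$ (Amelunxen et al., 2014). Its norm is a 1-Lipschitz function of the vector. By Gaussian concentration, for $\ell\le m$ this norm exceeds $(\sqrt2+\sqrt{14})\sqrt{\log m}$ with probability at most $m^{-7}$. A convex vector has at most two monotone pieces. A union bound over sub-blocks and directions gives (a) outside an event of probability $2m^{-5}$.

(b) Assume that $A\subset\{1,\dots,m\}$. The *level* of $I$ is the least $j\ge1$ with $|I|\le Q^j$. Let $I'$ be the largest sub-block of $I$ whose endpoints are multiples of $Q^{\max(j-2,0)}$. Then $|I\setminus I'|\le2|I|/Q$, and so

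$$\|P_I\epsilon\|\le\|P_{I'}\epsilon\|+CZ_AQ^{-1/2}. \tag{15}$$

Fix the sizes $|X_j|$; we count the possible families $\{I'\}$. Remove from $X_j$ all points that are not within $Q^{j+2}$ of the left endpoint of a member of level at most $j$. Round the remaining points down to multiples of $Q^{j+2}$, and call the result $Y_j$.

Then $Y_R\subset\{0\}$, and each point of $Y_j$ lies within $4Q^{j+3}$ of $Y_{j+1}$. Choosing the sets from $j=R$ downwards leaves at most $(10JQ)^{|X_j|}$ possibilities for $Y_j$. The endpoints of an $I'$ that comes from level $j$ lie within $3Q^{j+2}$ of $Y_j$. So, given the $Y_j$, there are at most $R(7JQ^4)^2$ possibilities for each $I'$. In total there are at most $C_Jm^{\bar N+1}$ families.

For a fixed family, $\sum\|P_{I'}\epsilon\|^2$ is chi-squared with at most $2J$ degrees of freedom. It exceeds $2(\bar N+7)\log m$ with probability at most $C_J(\log m)^Jm^{-\bar N-7}$. The union over families and sizes has probability at most $m^{-5}$ for large $m$. Now (a) and (15) give (b). □

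**Lemma 15.** *Let $M\ge1$, let $m$ be large in terms of $M$, and let $|A|\le m$. There is an event, determined by the errors in $A$ and of probability at least $1-m^{-4}$, on which $Z_A\le8\sqrt{\log m}$ and*

$$\epsilon^T\phi(S_B)\epsilon\le(2c_*\operatorname{tr}S_B+C)\log m$$

*for all blocks $B\subset A$ and all $\boldsymbol\lambda$ with $\operatorname{tr}S_B\le M$. The constant $C$ does not depend on $M$.*

*Proof.* Put $s_0=e^{-M}/4$, $D=M/s_0$ and $\tau=s_0/(8D)$. Fix an integer $J\ge\max(4\tau e^{M/\tau},\,2D+2)$, and work on the event of Lemma 14. Take the partition of $B$ given by Lemma 9(a), and fix an orthonormal eigenbasis of $S_B$.

For $s_0\le s\le1$, let $\Pi_s$ project onto the eigenvectors with eigenvalue at least $s$. There are at most $D$ of them. Call a block $I$ of the partition *$s$-heavy* if one of them has norm at least $1/(JD)$ on $I$. A unit vector $v$ in the range of $\Pi_s$ satisfies $v^TK_Bv\le1/s_0$. It also satisfies $\|v\|_I\le1/(J\sqrt D)$ on every block that is not $s$-heavy. Lemma 9(a) therefore gives

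$$\|\Pi_s\epsilon\|\le\Big(\sum_{I\ s\text{-heavy}}\|P_I\epsilon\|^2\Big)^{1/2}+\frac{2Z_A}{\sqrt D}. \tag{16}$$

For $1\le j\le R$, write $\theta_j(x)=\theta(x,Q^{j+1})$. Consider the points $x\in B$ that are more than $Q^{j+2}$ from both ends and have $\theta_j(x)\ge s_0/2$. Go through them in decreasing order of $\theta_j$, and keep a point unless it is within $Q^{j+2}$ of one already kept. Call the resulting set $X_j$. By Lemma 13 and (5),

$$|X_j|\le2D,\qquad\sum_{x\in X_j}\phi(\theta_j(x))\le c_*(\operatorname{tr}S_B+1). \tag{17}$$

Put $\beta=1/(2D)\le s_0/2$ and $X_j(s)=\{x\in X_j:\theta_j(x)\ge s-\beta\}$. Let $I$ be $s$-heavy, with $|I|\le Q^j$ and left endpoint $x$. If $x$ is more than $Q^{j+2}$ from both ends of $B$, Lemma 12 gives $\theta_j(x)\ge s-\beta$. By the selection rule, $x$ is then within $Q^{j+2}$ of $X_j(s)$.

Lemma 14(b) thus applies to the $s$-heavy blocks, with the two ends of $B$ added to each $X_j(s)$. Let $\bar N(s)=R^{-1}\sum_j|X_j(s)|$, which is at most $2D$. Squaring (16) gives

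$$\|\Pi_s\epsilon\|^2\le\{2\bar N(s)+C\}\log m .$$

Now use Lemma 9(b) with $\tau=1$ for the eigenvalues below $s_0$. Since $\phi(s)\le2s$ and $\bar N$ is nonincreasing,

$$\epsilon^T\phi(S_B)\epsilon\le30Z_A^2+\int_0^1\phi'(s)\|\Pi_{\max(s,s_0)}\epsilon\|^2ds\le\Big\{2\int_0^1\phi'(s)\bar N(s)\,ds+C\Big\}\log m .$$

The last integral is at most $R^{-1}\sum_j\sum_{x\in X_j}\{\phi(\theta_j(x))+2\beta\}$. By (17), this is at most $c_*\operatorname{tr}S_B+3$. □

## Appendix D: Proof of Theorem 6

Let $M\ge6$, to be chosen in terms of $\eta$, and let $m$ be large enough for Lemma 15. Subdivide the pieces of $p$ into $N_0\le k+n/m$ fixed blocks $A$ of size at most $m$. Call $A$ *bad* if the event of Lemma 15 fails on it. Put $e=f-p$ and

$$\Omega=\|e\|^2+N_0\log m+\sum_{A\text{ bad}}\|\epsilon\|_A^2 .$$

The contributions of different blocks are independent. Also $\mathbb E\|\epsilon\|_A^4\le3|A|^2$ and $\mathbb E\|\epsilon\|_A^8\le105|A|^4$. The stated bounds on $\mathbb E\Omega$ and $\operatorname{Var}\Omega$ follow by the Cauchy–Schwarz inequality.

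Now fix $\boldsymbol\lambda$ and write $S=S(\boldsymbol\lambda)$. Split each $A$ from left to right into the longest possible blocks $B$ with $\operatorname{tr}S_B\le M$. Suppose there are $N$ blocks in all. Every block except the last in its $A$ has trace above $M-1$. Lemma 7 gives $(N-N_0)(M-1)\le d+2N$, so $N\le2d/M+2N_0$. Put

$$S'=\bigoplus S_B,\qquad T=\epsilon^T\phi(S')\epsilon,\qquad\Gamma=M^{-1}d\log m+\Omega .$$

By Lemmas 7 and 15,

$$\sum_BZ_B^2\le C\Gamma,\qquad T\le2c_*d\log m+C\Gamma . \tag{18}$$

Both $S^2$ and $S'^2$ are dominated by $S'\preceq\phi(S')$. Hence $\|S\epsilon\|^2\le T$ and $\|S'\epsilon\|^2\le T$.

The vector $b=(S'-S)(p+\epsilon)$ is homogeneous on each $B$. Lemma 10 and (18) give, for $0<\zeta\le1$,

$$|\langle\epsilon,b\rangle|\le C\sqrt\Gamma\|b\|,\qquad|\langle S'\epsilon,b\rangle|\le\big(C\zeta^{-1}\sqrt\Gamma+\zeta\|S'\epsilon\|\big)\|b\| . \tag{19}$$

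Put $h=S'\epsilon-b$ and $\tilde e=(\mathbf I-S)e$. Since $S'p=p$, we have $Sy-f=h-\tilde e$. Expanding $\|y-Sy\|^2=\|\epsilon-h+\tilde e\|^2$ gives

$$\Delta=T-\|b\|^2-2\langle\epsilon-S'\epsilon,b\rangle+2\langle S\epsilon,e\rangle+2\langle h,\tilde e\rangle+\|e\|^2-\|\tilde e\|^2 .$$

Since $\|\tilde e\|^2\le\|e\|^2\le\Gamma$, it follows from (19) that

$$\Delta\le(1+C\zeta^2)T-\tfrac12\|b\|^2+C\zeta^{-2}\Gamma . \tag{20}$$

For (6), note that $nL_n\le3(T+\|b\|^2+\Gamma)$. Adding $\zeta^2/6$ times this to (20) and using (18),

$$\Delta+\frac{\zeta^2}6nL_n\le\Big(2c_*+C\zeta^2+\frac C{\zeta^2M}\Big)d\log m+C\zeta^{-2}\Omega .$$

For (7), apply (19) with $1/2$ in place of $\zeta$. This gives $\|h\|^2\ge\frac12\|S'\epsilon\|^2-C\Gamma$, so $\|S'\epsilon\|^2\le4nL_n+C\Gamma$. Lemma 9(b) with $\tau=\zeta M$ gives

$$T\le2\epsilon^TS'\epsilon\le8e^{1/\zeta}\|S'\epsilon\|^2+C\zeta M\Gamma .$$

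With $1$ in place of $\zeta$, (20) gives $\Delta\le C(T+\Gamma)$. Therefore

$$\Delta\le Ce^{1/\zeta}nL_n+C\Big(\zeta+\frac{e^{1/\zeta}}M\Big)d\log m+C(e^{1/\zeta}+\zeta M)\Omega .$$

Choosing first $\zeta$ small and then $M$ large proves both (6) and (7). □

## Appendix E: Proof of Theorem 1

Let $k$ and $p$ attain (3). Write

$$\mathcal R=nR_n\ge1,\qquad U=\|y-p\|^2,\qquad x=\gamma\operatorname{tr}S(\hat{\boldsymbol\lambda})/n<1 .$$

Since $(1-t)^{-2}\le1+6t$ on $[0,1/2]$, (4) gives

$$\|y-S(\hat{\boldsymbol\lambda})y\|^2\le U(1-x)^2+12\gamma kU/n+1 .$$

In particular, we have the crude bound $nL_n(\hat{\boldsymbol\lambda})\le C(\|\epsilon\|^2+\mathcal R)$.

Put $\eta=\delta c_*/4$. Choose $\nu\le\delta/16$ small in terms of $\delta$, and then an integer $m'\ge m_\eta$ with $2\log m'\le\nu m'$. The crude bound proves the theorem when $\mathcal R>\nu n$ or when $\gamma$ is bounded in terms of $\delta$. We may therefore assume that $\mathcal R\le\nu n$ and $\gamma\ge2\log m'$. We may also assume that $m=\lceil e^{(1-\delta/2)\gamma/c_*}\rceil$ satisfies

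$$m\ge m_\eta,\qquad(2c_*+\eta)\log m\le(2-\delta/2)\gamma .$$

Let $\Omega$ and $\Omega'$ be the variables of Theorem 6 for $m$ and $m'$. Then $\mathbb E\Omega'\le2\nu n$. By Chebyshev's inequality, the event

$$E=\{|U/n-1|\le2\nu,\ \Omega'\le3\nu n\}$$

has probability at least $1-C_\delta/n$. On $E$, the value of $\Delta$ at $\hat{\boldsymbol\lambda}$ satisfies

$$\Delta\ge(1-2\nu)(2-x)\,nx-25\mathcal R .$$

First apply (6) with $m'$. Since $2c_*+\eta<1$, it gives $\Delta\le nx/2+3C_\eta\nu n$. Hence $3x/8\le(3C_\eta+25)\nu$, and so $x\le\delta/4$ if $\nu$ was chosen small enough. It follows that $\Delta\ge(2-\delta/2)nx-25\mathcal R$.

Now apply (6) with $m$. The terms in $x$ cancel, leaving

$$nL_n(\hat{\boldsymbol\lambda})\le C_\delta(\mathcal R+\Omega)\quad\text{on }E .$$

Moreover,

$$\mathbb E\Omega\le C(\mathcal R+\gamma n/m)\le C_\delta\big(\mathcal R+ne^{-(1-\delta)\gamma/c_*}\big).$$

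By the crude bound, $E^c$ contributes at most $C\{nP(E^c)+\mathbb E(\|\epsilon\|^2-2n)_+\}\le C_\delta$ to $n\,\mathbb EL_n(\hat{\boldsymbol\lambda})$. Since $\mathcal R\ge1$, the theorem follows. □

## Appendix F: Proof of Theorem 2

Keep $k,p,\mathcal R,U$ as in Appendix E, and put $e=f-p$ and $r=\exp\{-(1+\delta)\gamma/c_*\}$. Note that $\gamma r\le1$. We choose four constants in terms of $\delta$, in this order: $\zeta$ small, an integer $\ell$ large, $\gamma_0$ large, and $\nu$ small.

We may assume that $\mathcal R\le\nu nr$, since the assertion is otherwise trivial. Because $\mathcal R\ge1$, it suffices to prove the lower bound outside an event of probability $C_\delta/(nr)$. In particular, we may assume that $|U/n-1|\le\zeta$.

*Step 1: a penalty that fits the large errors.* The pieces of $p$ contain at least $n/(4\ell)$ disjoint windows $W(i,\ell)$. Each center satisfies $\epsilon_i^2>(2+\delta)\gamma/c_*$ with probability at least $a_1r$, where $a_1\in(0,1]$ depends only on $\delta$. By Chebyshev's inequality, outside an event of probability $C_\delta/(nr)$, we can select $N=\lfloor a_1nr/(8\ell)\rfloor$ such centers. Call them *spikes*. Since $nr\ge1/\nu$, we have $N\ge a_1nr/(16\ell)$.

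Define $\lambda_*$ by $(1+24\lambda_*)^{-1}=s_*$. Set $\lambda=\lambda_*$ on the two gaps next to each spike. Let $\lambda\to0$ on the gaps between pieces of $p$, and then let $\lambda\to\infty$ on all other gaps. Call the limiting smoother $S$. It satisfies $Sp=p$.

Removing the spikes from the pieces of $p$ leaves at most $N+k$ stretches. The range of $S$ consists of the vectors that are linear on each stretch. On this range $S=(\mathbf I+K_*)^{-1}$, where $v^TK_*v$ is a sum over the spikes. The term for spike $i$ is a fixed quadratic form in $v_i$ and in the values and slopes of the adjacent lines at $i\pm1$. When these four quantities vanish, the minimizing interpolant at $i+t$ is $v_i(1-3t^2+2|t|^3)$, and the term equals $24\lambda_*v_i^2$.

Every stretch next to a spike has at least $\ell$ points. Hence

$$\Big|v^TK_*v-24\lambda_*\sum_{\text{spikes}}v_i^2\Big|\le C\ell^{-1/2}\|v\|^2 .$$

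For large $\ell$, therefore, $S$ has $N$ eigenvalues within $\zeta$ of $s_*$. Its other nonzero eigenvalues are within $\zeta$ of $1$, and there are at most $2(N+k)$ of them. Thus

$$\operatorname{tr}S\le(2+s_*+\zeta)N+2k,\qquad\epsilon^T\phi(S)\epsilon\ge\phi(s_*-\zeta)(2+\delta)\gamma N/c_* .$$

*Step 2: its mGCV value.* We have

$$\|y-Sy\|^2=U-(\epsilon+e)^T\phi(S)(\epsilon+e)\le U-(1-\zeta)\epsilon^T\phi(S)\epsilon+\|e\|^2/\zeta .$$

The quantity $x=\gamma\operatorname{tr}S/n$ is at most $1/\ell+2\nu$. So dividing by $(1-x)^2$ adds at most $(2+\zeta)(1+\zeta)\gamma\operatorname{tr}S$.

By (5), $\phi(s_*)=c_*(2+s_*)$. At $\zeta=0$, the total coefficient of $\gamma N$ in these bounds is therefore $-\delta(2+s_*)$. For small $\zeta$ we obtain $n\inf V_\gamma\le U-2\delta\gamma N+C_\delta\mathcal R$. For small $\nu$ this gives

$$nV_\gamma(\hat{\boldsymbol\lambda})\le U-\delta\gamma N . \tag{21}$$

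Write $d=\operatorname{tr}S(\hat{\boldsymbol\lambda})$. Since $U-\delta\gamma N\ge n/2$, (21) implies that, at $\hat{\boldsymbol\lambda}$,

$$\Delta\ge\delta\gamma N+\gamma d/2 . \tag{22}$$

*Step 3: the loss.* Suppose that $\gamma\le\gamma_0$. Then $N\ge a_2n$, where $a_2>0$ does not depend on $\nu$. Since $\Delta\le2\sqrt U\,\|S(\hat{\boldsymbol\lambda})y-p\|$, (22) gives $\|S(\hat{\boldsymbol\lambda})y-p\|\ge\delta a_2\sqrt n/3$. As $\|e\|\le\sqrt{\nu n}$, the required bound follows for small $\nu$.

Suppose that $\gamma>\gamma_0$. Apply (7) with $\eta=1/26$ and $m=\lceil r^{-2}\rceil$, for which $\log m\le13\gamma$. Comparison with (22) gives

$$nL_n(\hat{\boldsymbol\lambda})\ge\delta\gamma N/C-\Omega .$$

Here $\mathbb E\Omega\le C(\nu+r)\gamma nr$ and $\operatorname{Var}\Omega\le11nr^2$. Take $\gamma_0$ large and $\nu$ small. By Chebyshev's inequality, $\Omega$ is then at most half of the first term, outside an event of probability $C_\delta/n$. Hence $L_n(\hat{\boldsymbol\lambda})\ge a_\delta r$. □

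## Appendix G: Proof of Theorem 5

Apply Lemma 8 with $B=\{1,\dots,n\}$ and $t=1/2$. The partition has $J\le\min(4\operatorname{tr}S,\,8\operatorname{tr}S^2)$ blocks. Let $P$ be its piecewise linear projection, and put $g=Sf$. By (8),

$$\|f-Pg\|^2\le2\|f-g\|^2+2\mathcal E_B(g)=2f^T(\mathbf I-S)f . \tag{23}$$

Since $Pg\in\mathcal P_J$, this proves (a).

For (b), suppose that $f$ has $k$ linear pieces. The corresponding projection shows that $\inf_{\boldsymbol\lambda}n\,\mathbb EL_n\le2k$.

Conversely, suppose that $n\,\mathbb EL_n=\|(\mathbf I-S)f\|^2+\operatorname{tr}S^2$ stays bounded along a subsequence, for some choice of penalties. Then $J$ is bounded, and the right side of (23) is at most $2\|f\|\,\|(\mathbf I-S)f\|=O(\sqrt n)$. Pass to a further subsequence along which the breakpoints converge in $[0,1]$. Take any closed interval that avoids their limits. By convergence of Riemann sums, $f$ has $L^2$ distance zero from the linear functions on this interval. Hence $f$ is piecewise linear with finitely many pieces. □
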